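# A SHORT PROOF OF THE AVRIEL–SCHAIBLE CRITERION FOR PSEUDOCONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For twice continuously differentiable functions on an open convex set, Avriel and Schaible gave sign conditions on bordered determinants and Hessian minors under which an extended Hessian with a continuous multiplier is positive semidefinite, so that the function is pseudoconvex. We prove this theorem by writing the multiplier down and checking its continuity directly. No covering, exhaustion or gluing argument is needed. We also give self-contained proofs of their strict criterion and of their characterizations of pseudoconvex quadratic functions.

## 1. Introduction

Pseudoconvex functions share with convex functions the property that every stationary point is a global minimum. Their definition compares pairs of points, so it is useful to have tests that involve only the derivatives at each point. A general account of such tests is given in [2]. Below, $f$ is always a twice continuously differentiable real function on an open convex set $C\subset R^n$.

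**Definition 1.** The function $f$ is *pseudoconvex* (pcx) if, for all $x,x'\in C$,

$$(x'-x)^T\nabla f(x)\ge 0\ \Rightarrow\ f(x')\ge f(x). \tag{1.1}$$

It is *strictly pcx* if the last inequality is strict whenever $x'\neq x$.

Avriel and Schaible [3] approached these properties through the extended Hessian

$$H(x;s)=\nabla^2f(x)+s\,\nabla f(x)\nabla f(x)^T. \tag{1.2}$$

We take as their main theorem Proposition 14 of [3], their strongest determinantal criterion for pseudoconvexity. From sign conditions on minors it draws two conclusions: $H(x;r(x))$ is positive semidefinite for some *continuous* multiplier $r$, and $f$ is pcx. Proposition 5 below proves both under the same hypotheses.

The only earlier proof of the full statement known to us is that of [3]. It finds constant multipliers locally and passes to compact sets by finite coverings. It then exhausts $C$ by compact convex sets and quotes a construction of a continuous majorant. Pseudoconvexity is finally obtained from the theory of $r$-convex functions [1]. The later criteria of Crouzeix and Ferland [5] apply to more functions, but they concern the second conclusion, which does not imply the first [3, Example 1].

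We take $r$ to be the least nonnegative multiplier, which is a maximum of finitely many quotients of determinants. Pointwise formulas of this kind occur in work on convex transformable functions [2, 7, 13]. For positive *definite* matrices, Cimprič [4, Lemma 3.1] and Ishihara, Kussaba and Borges [9, Theorem 4] also obtain continuous multipliers from the threshold value. Their argument uses the openness of the positive definite cone and does not extend to the semidefinite case. The observation made here is that the hypothesis of Avriel and Schaible forces each quotient, truncated at zero, to vanish identically near the zeros of its denominator. Continuity is then immediate, and the passage from local to global multipliers disappears.

Section 2 contains this observation and a direct deduction of pseudoconvexity from the extended Hessian. In Section 3 we prove the main theorem and its strict counterpart. Section 4 treats quadratic functions, where a short distance estimate replaces the appeal made in [3] to a theorem of Schaible [12]. Beyond elementary calculus and determinants, we use only the spectral theorem and, in the strict case, Sylvester's criterion.

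## 2. Extended Hessians with continuous multipliers

We keep the names used in [3] for the following families of functions on $C$.

- $H$: at each $x\in C$, the matrix $H(x;r(x))$ is positive semidefinite for some number $r(x)$.
- $H_c$: the same, with $r$ continuous on $C$.
- $H^s$, $H_c^s$: the corresponding families with positive definite matrices.
- $P$, $P^s$: the pcx and the strictly pcx functions.

The first result is known (see [3, Section 2], and [1, 11] for earlier conditions of this type). The usual integrating factor proves it.

**Proposition 1.** *$H_c\subset P$ and $H_c^s\subset P^s$.*

*Proof.* Let $f\in H_c$ with multiplier $r$. Take distinct $x,x'\in C$ such that $z=x'-x$ satisfies $z^T\nabla f(x)\ge0$. For $0\le t\le1$ put

$$h(t)=f(x+tz),\qquad \rho(t)=r(x+tz),\qquad m(t)=\exp\int_0^t\rho(\tau)h'(\tau)\,d\tau .$$

Then $m>0$ and

$$(mh')'=m\,[h''+\rho\,(h')^2]=m\,z^TH(x+tz;\rho(t))\,z\ \ge\ 0. \tag{2.1}$$

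Since $h'(0)\ge0$, we get $h'\ge0$ on $[0,1]$, and so $f(x')\ge f(x)$. If the matrices are positive definite, (2.1) is strict. Then $h'>0$ on $(0,1]$ and $f(x')>f(x)$. $\square$

Continuity of the multiplier is a real restriction.

**Example 1** [3]. Let $f(x)=x^3$ on $R$. Then $H(x;s)=6x+9sx^4$, so $f\in H$. Every multiplier satisfies $r(x)\ge -2/(3x^3)$ for $x<0$ and is therefore unbounded near the origin. The function is not pcx.

The next proposition excludes this behavior. It takes the place of all the covering arguments in [3].

**Proposition 2.** *Let $u$ and $v$ be continuous real functions on an open set, with $v\le0$. Suppose that every zero of $v$ has a neighborhood on which $u\ge0$. Then*

$$\varphi(x)=\begin{cases}\min\{u(x),0\}/v(x)&\text{if }v(x)<0,\\[2pt] 0&\text{if }v(x)=0\end{cases} \tag{2.2}$$

*is continuous and nonnegative, and*

$$u-\varphi v=\max\{u,0\}. \tag{2.3}$$

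*Proof.* On the open set where $v<0$, the function $\varphi$ is a nonnegative quotient of continuous functions. In a neighborhood of any zero of $v$ it is identically zero. Finally, $\varphi v=\min\{u,0\}$ everywhere, since both sides vanish at the zeros of $v$. This gives (2.3). $\square$

As a first application we recover Proposition 3 of [3], which will not be needed later. By a *line restriction* of $f$ we mean a function $h(t)=f(x+tz)$ on the interval $\{t:x+tz\in C\}$. The hypothesis below is part of the property called regularity in [3].

**Proposition 3.** *Suppose that every line restriction $h$ of $f$ satisfies $h''\ge0$ near each of its local minima. Then $f$ is pcx if and only if, for every line restriction $h$ and every compact interval $I$ in its domain, there is a number $\omega$ with $h''+\omega(h')^2\ge0$ on $I$.*

*Proof.* If $f$ is pcx, each zero of $h'$ is a minimum of $h$. Apply Proposition 2 with $u=h''$ and $v=-(h')^2$, and take $\omega=\max_I\varphi$. For the converse, repeat the proof of Proposition 1 with $\rho$ equal to the constant $\omega$ belonging to $I=[0,1]$. $\square$

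## 3. Criteria in terms of bordered determinants

Let $\gamma$ range over the nonempty subsets of $\{1,\dots,n\}$. Write $A_\gamma(x)$ for the principal submatrix of $\nabla^2f(x)$ and $b_\gamma(x)$ for the subvector of $\nabla f(x)$ with indices in $\gamma$. Define the continuous functions

$$H_\gamma=\det A_\gamma,\qquad D_\gamma=\det\begin{pmatrix}0&b_\gamma^T\\ b_\gamma&A_\gamma\end{pmatrix}.$$

For $\gamma=\{1,\dots,k\}$ we write $H_k$ and $D_k$.

We begin with a classical identity (compare [6] and [3, Proposition 10]).

**Proposition 4.** *For every real $s$, the principal minor of $H(x;s)$ with indices in $\gamma$ equals*

$$H_\gamma(x)-sD_\gamma(x). \tag{3.1}$$

*Proof.* With $A=A_\gamma(x)$ and $b=b_\gamma(x)$,

$$\det(A+sbb^T)=\det\begin{pmatrix}1&-sb^T\\ b&A\end{pmatrix}=\det A-s\det\begin{pmatrix}0&b^T\\ b&A\end{pmatrix}.$$

For the first equality, use the first column to clear the rest of the first row. The second is linearity in the first row. $\square$

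The main theorem [3, Proposition 14] now follows.

**Proposition 5.** *Assume, for every $\gamma$, that $D_\gamma\le0$ on $C$ and that each zero of $D_\gamma$ in $C$ has a neighborhood on which $H_\gamma\ge0$. Then $f\in H_c$, and $f$ is pcx on $C$.*

*Proof.* Let $\varphi_\gamma$ be the function (2.2) for $u=H_\gamma$ and $v=D_\gamma$, and put

$$r=\max_\gamma\varphi_\gamma. \tag{3.2}$$

By Proposition 2 this is a maximum of finitely many continuous functions, so it is continuous. By (3.1) and (2.3), the principal minors $M_\gamma$ of $M=H(x;r(x))$ satisfy

$$M_\gamma=H_\gamma-rD_\gamma\ \ge\ H_\gamma-\varphi_\gamma D_\gamma\ \ge\ 0 .$$

Hence $\det(tI+M)=t^n+\sum_\gamma t^{\,n-|\gamma|}M_\gamma>0$ for all $t>0$, and the symmetric matrix $M$ has no negative eigenvalue. Thus $f\in H_c$, and $f$ is pcx by Proposition 1. $\square$

The multiplier (3.2) is the least nonnegative one. Indeed, if $s\ge0$ and $H(x;s)$ is positive semidefinite, then (3.1) is nonnegative for every $\gamma$, which gives $s\ge\varphi_\gamma(x)$.

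Formula (3.1) also yields necessary conditions. If $H(x;s)$ is positive semidefinite for one value of $s$, it remains so for all larger values. Letting $s\to\infty$ in (3.1), we find that every $f\in H$ satisfies, for all $x\in C$ and all $\gamma$,

$$D_\gamma(x)\le0,\qquad\text{and}\qquad D_\gamma(x)=0\ \Rightarrow\ H_\gamma(x)\ge0. \tag{3.3}$$

For $f\in H^s$ the minors (3.1) are positive for large $s$, so the last inequality in (3.3) is strict.

Two further families from [3] will be used.

- $D$: the functions satisfying the hypotheses of Proposition 5.
- $D^s$: the functions such that, for $k=1,\dots,n$, we have $D_k\le0$ on $C$ and $H_k>0$ at every zero of $D_k$.

The next result contains both Propositions 9 and 13 of [3]. We use Sylvester's criterion [8]: a real symmetric matrix is positive definite exactly when its leading principal minors are all positive.

**Proposition 6.** *$D^s=H_c^s=H^s\subset P^s$.*

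*Proof.* Let $f\in D^s$. By continuity, $H_k>0$ near each zero of $D_k$. So Proposition 2 applies to $u=H_k$, $v=D_k$ and gives a continuous function $\varphi_k$. With $r=1+\max_k\varphi_k$, the leading principal minors of $H(x;r(x))$ satisfy

$$H_k-rD_k\ \ge\ \max\{H_k,0\}-D_k\ >\ 0 .$$

Therefore $D^s\subset H^s_c$. The inclusion $H_c^s\subset H^s$ is trivial, and $H^s\subset D^s$ follows from the strict form of (3.3). Proposition 1 completes the proof. $\square$

The report [3] leaves open whether the inclusion $D\subset H_c$ is strict. A variant of its Example 7 shows that it is.

**Example 2.** Let $g(x)=x_1^4+x_2^4$ and $f=\ln g$ on $C=\{x\in R^2:x_2>0\}$. Then

$$H(x;1)=\frac{\nabla^2g(x)}{g(x)}=\frac{12}{g(x)}\begin{pmatrix}x_1^2&0\\0&x_2^2\end{pmatrix},$$

so $f\in H_c$, with a constant multiplier. Direct computation gives

$$D_2(x)=-\frac{192\,x_1^2x_2^2}{g(x)^2},\qquad H_2(x)=-\frac{48\,x_1^2x_2^2}{g(x)^2}.$$

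Thus $D_2$ vanishes at $(0,1)$, while $H_2<0$ at every point of $C$ with $x_1\ne0$. Hence $f\notin D$.

The relations obtained so far are

$$D\subsetneq H_c\subset P,\qquad H_c\subsetneq H,\qquad D^s=H_c^s=H^s\subset P^s .$$

## 4. Criteria for quadratic functions

We now turn to functions

$$q(x)=\tfrac12x^TQx+a^Tx \tag{4.1}$$

on the open convex set $C$, with $Q$ symmetric. For these, the conditions of Section 3 are also necessary. In [3] this is deduced from the following theorem of Schaible [12], which was obtained from the convex transformability of pcx quadratic functions. We prove it directly. The starting point, that $z^T\nabla q$ cannot vanish when $z^TQz<0$, is close to Martos's notion of subdefiniteness [10].

**Proposition 7.** *If $q$ is pcx on $C$, then $q\in H$. If $q$ is strictly pcx on $C$, then $q\in H^s$.*

*Proof.* If $y\in C$ and $z^T\nabla q(y)=0$, then $q(y+tz)=q(y)+\frac12t^2z^TQz$. Applying (1.1) with small $t\neq0$, we obtain

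$$y\in C,\quad z^T\nabla q(y)=0\quad\Rightarrow\quad z^TQz\ge0. \tag{4.2}$$

The inequality is strict if $q$ is strictly pcx and $z\ne0$.

Fix $x\in C$ and put $b=\nabla q(x)$. Choose $\delta>0$ such that $C$ contains the open ball of radius $\delta$ about $x$. Choose $\mu>0$ such that $Q$ has no eigenvalue in $(-\mu,0)$. Each eigenvalue $\lambda$ then satisfies $\lambda+\lambda^2/\mu\ge0$, so

$$z^TQz+\|Qz\|^2/\mu\ \ge\ 0\qquad\text{for all } z. \tag{4.3}$$

We claim that $z^TH(x;s)z\ge0$ for all $z$ when $s=1/(\mu\delta^2)$. Only vectors with $z^TQz<0$ need attention. For such a vector, the point

$$y=x-\frac{z^Tb}{\|Qz\|^2}\,Qz$$

satisfies $z^T\nabla q(y)=z^Tb+(Qz)^T(y-x)=0$. By (4.2) it lies outside $C$. Hence $\|y-x\|\ge\delta$, that is, $|z^Tb|\ge\delta\|Qz\|$. With (4.3) this gives

$$z^TH(x;s)z=z^TQz+s(z^Tb)^2\ \ge\ z^TQz+\|Qz\|^2/\mu\ \ge\ 0 ,$$

as claimed.

Now let $q$ be strictly pcx and $z\ne0$. If $z^Tb\neq0$, then $z^TH(x;s+1)z\ge(z^Tb)^2>0$. If $z^Tb=0$, then $z^TH(x;s+1)z=z^TQz>0$ by the strict form of (4.2). $\square$

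We arrive at Propositions 16 and 17 of [3].

**Proposition 8.** *The quadratic function $q$ is pcx on $C$ if and only if (3.3) holds for all $x\in C$ and all $\gamma$. It is strictly pcx on $C$ if and only if $q\in D^s$.*

*Proof.* If $q$ is pcx, then $q\in H$ by Proposition 7, and (3.3) follows. Conversely, the minors $H_\gamma$ of a quadratic function are constant. So (3.3) implies the hypotheses of Proposition 5, and $q$ is pcx. The second assertion follows from Propositions 6 and 7. $\square$

Within the class of quadratic functions on $C$, therefore,

$$D=H_c=H=P\qquad\text{and}\qquad D^s=H_c^s=H^s=P^s .$$
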